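\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\target}{\pi^{\theta}}
\newcommand{\behavior}{\pi^{\beta}}
\newcommand{\dis}{\mathrm{Dis}}
\newcommand{\disop}{\mathrm{Dis}^{\mathrm{op}}}
\newcommand{\Fil}{\mathtt{F}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Jh}{\widehat{J}}

\title{Near-Minimax Offline Policy Evaluation with Low-Rank Structure\\ in Polynomial Time}
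\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline policy evaluation in a finite-horizon MDP with $S$ states, $A$ actions and
$Q$ functions of rank $d$, where the behavior policy need not cover the target policy. Xi, Yu
and Chen bounded the error in this model by a spectral discrepancy between the two policies.
Their finite-sample bound has a term that does not decrease with the number $K$ of
trajectories, even under full coverage. We give a polynomial-time estimator that competes with
every reweighting of the behavior distribution. It pays for the discrepancy that remains after
reweighting, plus the root mean square of the weights times $\sqrt{d(S+A)/K}$. The bound implies
both of their evaluation guarantees and approaches its infinite-sample limit at rate $K^{-1/2}$.
When the behavior policy is known, $d(S+A)$ improves to $S$. We prove minimax lower bounds that
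match in all parameters up to logarithmic factors, provided in the known case that the horizon
is at least logarithmic. The main new step is a filter on estimated state distributions, which
keeps extrapolation errors from compounding over time. We also obtain a policy optimization
guarantee that depends only on the discrepancy of the comparator.
\end{abstract}

\section{Introduction}

In offline Reinforcement Learning (RL), the value of a target policy has to be estimated from
trajectories of a different, behavior policy. Standard guarantees require the behavior policy to
visit every state-action pair that the target visits~\cite{munos,chenjiang,xie}. With many
actions this often fails, and some structure is needed to extrapolate beyond the data. One such
structure is low rank of the $Q$ function as a state-by-action matrix. It has mostly been
studied for learners that can choose their samples~\cite{shah,sam,stojanovic}.

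Xi, Yu and Chen~\cite{xi} showed that low rank also helps offline. Let $p_t$ and $q_t$ be the
behavior and target occupancy measures at step $t\in[H]$, and let $\disop(p,q)$ be the least
operator-norm distance from $q$ to a distribution supported within the support of $p$. Their
Theorems~1 and~2 bound the evaluation error by
\begin{align}
&2H\sqrt{dSA}\,\textstyle\sum_t\disop(p_t,q_t) &&\text{if }K=\infty,\label{eq:old1}\\
&2H\sqrt{dSA}\,\textstyle\sum_t\opnorm{p_t-q_t}+CH^2\sqrt{d(S+A)\log(HS/\delta)/K}
&&\text{if }2<K<SA,\label{eq:old2}
\end{align}
the latter with probability $1-\delta$. These two bounds are far apart. The first is zero under
full coverage, whereas the second retains a bias whenever $p_t\ne q_t$. In fact, the average
return in the dataset already satisfies~\eqref{eq:old2}, although it ignores the target policy
(Section~\ref{sec:finite}). The program behind~\eqref{eq:old2} also has a constraint that
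involves the unknown transition kernel, and lower bounds were left open. Jedra et
al.~\cite{jedra} pointed out the bias and removed it for $H=1$, assuming that every pair has
positive sampling probability. Their bounds depend on incoherence and the condition number.

We close the gap for all horizons and all sampling patterns. Our estimator runs in polynomial
time, and with probability $1-\delta$ its error is at most
\begin{equation}\label{eq:intro}
2H\sum_{t=1}^H\min_{w\in\R^{S\times A}}\Bigg\{\sqrt{dSA}\,\opnorm{q_t-w\circ p_t}
+15\sqrt{\frac{\E_{p_t}[w^2]\,\big(D+\log(4H/\delta)\big)}{K}}\Bigg\},
\end{equation}
where $D=d(S+A)$ if the behavior policy is unknown and $D=S$ if it is known. The choice
$w\equiv1$ gives~\eqref{eq:old2} for every $K$, and the limit as $K\to\infty$ is at
most~\eqref{eq:old1}. Theorem~\ref{thm:finite} proves~\eqref{eq:intro} with a smaller norm in
the first term. Theorem~\ref{thm:lower} shows that, in the minimax sense, the first term is
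sharp up to a constant and the second up to logarithmic factors.

The difficulty is to obtain the rate $K^{-1/2}$ efficiently without coverage. Fitted $Q$
evaluation under an exact rank constraint is statistically sound, by standard
arguments~\cite{munos,chenjiang}. It pays for the dimension $d(S+A)$, however, and each step is
a weighted low-rank approximation, which is NP-hard in general~\cite{gillis}. The convex
max-norm relaxation has a \emph{squared} error guarantee of order
$\sqrt{d(S+A)/K}$~\cite{cai}, which leads to the rate $K^{-1/4}$. We therefore do not estimate
the $Q$ function. We propagate the target's state distribution forward, as in marginalized
importance sampling~\cite{xie}, using balancing weights~\cite{kallus,hirshberg,bruns}. The
closest method of this kind is Q-MMR of Li and Jiang~\cite{li}. Its main bound is in terms of
the matching losses achieved on the data. Its population coverage coefficient under Bellman
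completeness is taken over the linear span of the function class. Since low-rank matrices span
all matrices, that coefficient is infinite as soon as one target pair is uncovered.

Without coverage, a forward method faces its own obstacle. An estimation error can put mass on
states at which extrapolation is poor, and a direct analysis then doubles the error at each
step. Huang, Chen and Jiang~\cite{huang} prevent a related blow-up by clipping against the data
density. That would discard the uncovered pairs whose values we want to infer. Instead we remove
mass along a dual solution of the balancing problem, an idea borrowed from filtering in robust
statistics~\cite{diakonikolas,steinhardt}. We show that one such update per step, with no
threshold to tune, makes the errors additive.

\section{Problem Setup}

\subsection{MDP with Low-Rank Structure}

The MDP has $S$ states, $A$ actions, horizon $H$, kernels $P_t$, mean rewards
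$r_t\in[0,1]^{S\times A}$ and initial distribution $\mu_1$. A Markov policy $\pi$ has
state-action occupancy measures $d_t^\pi\in\R^{S\times A}$ and value
$J^\pi=\sum_t\ip{d^\pi_t,r_t}$. For the behavior policy $\behavior$ and the target policy
$\target$ we write $p_t=d_t^{\behavior}$ and $q_t=d_t^{\target}$, and $\mu_t$ denotes the state
marginal of $q_t$. We use the model of~\cite{xi} throughout.

\begin{assum}
Let $d'=\lfloor d/2\rfloor\ge1$. For each $t$, the rank of $r_t$ is at most $d'$, and
$P_t(s'|s,a)$ can be written either as $\sum_{i=1}^{d'}u_{t,i}(s',s)v_{t,i}(a)$ or as
$\sum_{i=1}^{d'}u_{t,i}(s)v_{t,i}(s',a)$.
\end{assum}

Put $(P_tf)(s,a)=\sum_{s'}P_t(s'|s,a)f(s')$ and $(P_t^*X)(s')=\sum_{s,a}X(s,a)P_t(s'|s,a)$. Our
upper bounds use only one consequence of the assumption: $r_t$ and every $P_tf$ have rank at
most $d$.

\subsection{Offline Dataset}

The learner knows $d$, $\mu_1$ and $\target$. In the \emph{infinite-sample} setting it is given
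$p_t$, together with $r_t(s,a)$ and $P_t(\cdot|s,a)$ for the pairs in the support of $p_t$. In
the \emph{finite-sample} setting it is given $K$ independent trajectories
$(s_t^k,a_t^k,r_t^k)_{t\in[H]}$ of $\behavior$, and it may or may not know $\behavior$. Rewards
may be exact, or independent draws from distributions on $[0,1]$ that depend only on $(t,s,a)$.
Our lower bounds use exact rewards.

\subsection{Notation and Regularized Discrepancy}

We write $\circ$ for the entrywise product, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ for
entrywise norms, $e_s$ for a standard basis vector, and $L_t=H-t+1$. For a distribution $p$ on
pairs, $\norm{M}_p^2=\sum_{s,a}p(s,a)M(s,a)^2$. For $\nu\in\R^S$, the matrix $\nu\otimes\pi_t$
has entries $\nu(s)\pi_t(a|s)$. The max norm $\norm{M}_{\max}$ is the minimum, over
factorizations $M=UV^\top$, of the product of the largest Euclidean row norms of $U$ and $V$.
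Define
\[
\cB=\{M\in\R^{S\times A}:\norm{M}_\infty\le1,\ \norm{M}_{\max}\le\sqrt d\},
\qquad \norm{X}_\cB=\max_{M\in\cB}\ip{X,M}.
\]
The set $\cB$ is compact, convex and invariant under changing the sign of any row, and
$\norm{\cdot}_\cB$ is a norm. A matrix of rank at most $d$ satisfies
$\norm{M}_{\max}\le\sqrt d\norm{M}_\infty$~\cite{linial}. Hence $r_t\in\cB$, and $P_tf\in\cB$
whenever $\norm{f}_\infty\le1$. This gives
\begin{equation}\label{eq:test}
|\ip{X,r_t}|\le\norm{X}_\cB,\qquad\norm{P_t^*X}_1\le\norm{X}_\cB .
\end{equation}
We also have
\begin{equation}\label{eq:norms}
\norm{X}_\cB\le\min\Big\{\norm{X}_1,\ \ \sqrt{dSA}\opnorm{X},\ \
1.783\sqrt d\max_{u\in\{\pm1\}^S,\,v\in\{\pm1\}^A}u^\top Xv\Big\}.
\end{equation}
The second bound holds because the nuclear norm is at most $\sqrt{SA}$ times the max norm, and
the third is Grothendieck's inequality; see~\cite{srebro,foucart}.

\begin{defn}[Regularized discrepancy]
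For a distribution $p$ on pairs, a matrix $q$ and $\epsilon\ge0$, let
\begin{equation}\label{eq:primal}
\dis_\epsilon(p,q)=\min_{w\in\R^{S\times A}}
\big\{\norm{q-w\circ p}_\cB+\epsilon\norm{w}_p\big\}.
\end{equation}
\end{defn}

The minimum is attained, since the objective is coercive in the entries of $w$ on the support
of $p$ and ignores the others. The minimax theorem gives the dual form
\begin{equation}\label{eq:dual}
\dis_\epsilon(p,q)=\max\big\{\ip{q,M}:M\in\cB,\ \norm{M}_p\le\epsilon\big\},
\end{equation}
because $\inf_w\{\epsilon\norm{w}_p-\ip{w\circ p,M}\}$ is $0$ if $\norm{M}_p\le\epsilon$ and
$-\infty$ otherwise. Thus $\dis_\epsilon$ is a modulus of continuity in the sense of
Donoho~\cite{donoho}: it measures how much a matrix that is small on the data can matter to the
target. This duality is standard for balancing weights~\cite{hirshberg,bruns}. By
\eqref{eq:norms},
\begin{equation}\label{eq:compare}
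\dis_0(p,q)\le\sqrt{dSA}\,\disop(p,q),\qquad
\dis_\epsilon(p,q)\le\sqrt{dSA}\opnorm{p-q}+\epsilon .
\end{equation}
If $p$ covers $q$, then $w=q/p$ gives $\dis_\epsilon(p,q)\le\epsilon\norm{q/p}_p$.

\section{Algorithm}

The algorithm moves forward in time and maintains a nonnegative estimate $\muh_t$ of $\mu_t$,
which need not sum to one. It takes reference distributions $\rho_t$ and parameters $\lambda$
and $\ell$, all specified in Section~\ref{sec:analysis}. For $\nu\in\R^S$ with $\nu\ge0$, put
\[
\Gamma_t(\nu)=\dis_\lambda(\rho_t,\nu\otimes\target_t).
\]
As we will show, $\Gamma_t(\nu)$ bounds the $\ell_1$ error of advancing $\nu$ by one step. Let
$M$ attain the maximum in~\eqref{eq:dual} for $\Gamma_t(\nu)$. The \emph{filter} is the map
\begin{equation}\label{eq:filter}
\Fil_t(\nu)(s)=\nu(s)\Big(1-\Big|\sum_a\target_t(a|s)M(s,a)\Big|\Big).
\end{equation}
Ties are broken by a fixed rule.

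\begin{algorithm}[ht]
\KwData{dataset, $\target$, $\mu_1$, $d$, $(\rho_t)_{t\in[H]}$, $\lambda$, $\ell$.}
\KwResult{estimator $\Jh$.}
$\muh_1\gets\mu_1$\;
\For{$t=1,\dots,H$}{
Filtering: $\nu_t\gets\Fil_t(\muh_t)$\;
Balancing: $w_t\gets$ a minimizer of
$\norm{\nu_t\otimes\target_t-w\circ\rho_t}_\cB+\lambda\norm{w}_{\rho_t}$\;
Truncation: $\bar w_t\gets w_t\circ\ind\{|w_t|\le\norm{w_t}_{\rho_t}\sqrt{K/\ell}\}$\;
Reward: $\widehat R_t\gets\frac1K\sum_k\bar w_t(s_t^k,a_t^k)\,r_t^k$\;
Propagation (if $t<H$):
$\muh_{t+1}\gets\big(\frac1K\sum_k\bar w_t(s_t^k,a_t^k)\,e_{s^k_{t+1}}\big)_+$\;
}
Output $\Jh\gets\sum_t\widehat R_t$.
\caption{Filtered Balancing\label{alg}}
\end{algorithm}

Each step solves two convex programs. Both are semidefinite programs of polynomial size, since
$\norm{M}_{\max}\le\sqrt d$ holds exactly when $M$ is the off-diagonal block of a positive
semidefinite matrix with diagonal entries at most $\sqrt d$~\cite{srebro}. Exact solutions are
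not needed. Feasible solutions within $\xi$ of optimal add at most $H(H+1)\xi$ to the bounds of
Theorems~\ref{thm:infinite} and~\ref{thm:finite} (Appendix~\ref{app:infinite}). The algorithm
therefore runs in polynomial time.

\section{Analysis}\label{sec:analysis}

We give upper bounds for the two settings, followed by lower bounds and an example.

\subsection{Infinite-sample setting}

Take $\rho_t=p_t$ and $\lambda=0$. Omit the truncation and replace sample averages by
expectations, so that $\widehat R_t=\ip{w_t\circ p_t,r_t}$ and
$\muh_{t+1}=(P_t^*(w_t\circ p_t))_+$. These expressions involve only covered pairs.

The role of the filter is already visible here. Without it, the triangle inequality gives only
$\norm{\muh_{t+1}-\mu_{t+1}}_1\le2\norm{\muh_t-\mu_t}_1+\Gamma_t(\mu_t)$. With it, we obtain
\[
\norm{\muh_{t+1}-\mu_{t+1}}_1\le\norm{\muh_t-\mu_t}_1+2\Gamma_t(\mu_t).
\]
Summing this recursion yields the following theorem, proved in Appendix~\ref{app:infinite}.

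\begin{thm}[Infinite samples]\label{thm:infinite}
In the infinite-sample setting, the output of Algorithm~\ref{alg} satisfies
\[
\big|\Jh-J^{\target}\big|\le2\sum_{t=1}^HL_t\,\dis_0(p_t,q_t).
\]
\end{thm}

By~\eqref{eq:compare}, this is never larger than~\eqref{eq:old1}. A term can be smaller by a
factor of $\sqrt{dSA}$. Indeed, if $q=(1-\alpha)p+\alpha e_se_a^\top$ for an uncovered pair
$(s,a)$, then $\dis_0(p,q)\le\alpha\le\disop(p,q)$.

\subsection{Finite-sample setting}\label{sec:finite}

We distinguish two cases.
\begin{itemize}
\item \emph{Unknown behavior policy.} Let $\rho_t$ be the empirical distribution of
$(s_t^k,a_t^k)_{k\in[K]}$, and set $D=d(S+A)$.
\item \emph{Known behavior policy.} Let $\rho_t=\muh^\beta_t\otimes\behavior_t$, where
$\muh_t^\beta$ is the empirical distribution of $(s_t^k)_{k\in[K]}$, and set $D=S$.
\end{itemize}
In both cases, put
\begin{equation}\label{eq:params}
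\lambda=\frac{2\sqrt S+4\sqrt\ell}{\sqrt K},\qquad\epsilon=15\sqrt{\frac{D+\ell}{K}}.
\end{equation}
The weight matrix $w_t$ does not depend on the transitions that it reweights, so the recursion
above continues to hold with high probability. It then remains to compare $\rho_t$ with $p_t$,
and this is needed only for the single, nonrandom matrix $q_t$. The details are in
Appendix~\ref{app:finite}.

\begin{thm}[Finite samples]\label{thm:finite}
Let $K\ge1$, $\delta\in(0,1)$ and $\ell=\log(4H/\delta)$. In either case, with probability at
least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\big|\Jh-J^{\target}\big|\le2\sum_{t=1}^HL_t\,\dis_\epsilon(p_t,q_t)
=2\sum_{t=1}^HL_t\min_w\big\{\norm{q_t-w\circ p_t}_\cB+\epsilon\norm{w}_{p_t}\big\}.
\end{equation}
\end{thm}

The algorithm is not told the minimizing weights or their size. By~\eqref{eq:norms}
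and~\eqref{eq:compare}, the theorem implies~\eqref{eq:intro} and~\eqref{eq:old2}. Inserting
minimizers $w_t^0$ for $\dis_0(p_t,q_t)$ shows that~\eqref{eq:main} exceeds the bound of
Theorem~\ref{thm:infinite} by at most $2\epsilon\sum_tL_t\norm{w_t^0}_{p_t}=O(K^{-1/2})$. For a
covered target with $\norm{q_t/p_t}^2_{p_t}\le\kappa$, the error is
$O(H^2\sqrt{\kappa(D+\ell)/K})$, with no bias term.

The minimum over $w$ is what makes~\eqref{eq:main} a statement about correcting distribution
shift. By~\eqref{eq:test} and~\eqref{eq:norms},
$|J^{\behavior}-J^{\target}|\le\sqrt{dSA}\sum_t\opnorm{p_t-q_t}$. Together with Hoeffding's
inequality, this shows that the average observed return satisfies~\eqref{eq:old2}.

\subsection{Lower bounds}

Fix $S,A,H,d$. Let $\cC(\Delta,\kappa)$ consist of the instances (an MDP satisfying the
Assumption and a pair of policies) in which every step $t$ admits a weight matrix $w$ with
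\[
\sqrt{SA}\,\opnorm{q_t-w\circ p_t}\le\Delta,\qquad\norm{w}_{p_t}^2\le\kappa .
\]
On this class, Theorem~\ref{thm:finite} shows that the projection of $\Jh$ onto $[0,H]$ has
error at most a constant times
\begin{equation}\label{eq:rate}
\min\Big\{H,\ H^2\sqrt d\,\Delta+H^2\sqrt{\kappa(D+\ell)/K}\Big\}.
\end{equation}
The next theorem is a converse, proved in Appendix~\ref{app:lower}. Part~(a) uses a Hadamard
sampling pattern. Parts~(b) and~(c) use Chebyshev moment matching~\cite{wuyang}, which Ma et
al.~\cite{ma} applied to bandits with an unknown behavior policy. Part~(c) also uses a
logarithmic delay to make trajectories uninformative, in the spirit of Jia et al.~\cite{jia}.

\begin{thm}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge2$,
$6\le d\le\min\{S,A\}$, $\Delta\ge0$, $\kappa\ge2$ and $\Lambda=\lceil\log_2(8HSA)\rceil$. In
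each case below, every estimator has, on some instance of the stated class, at least the stated
error with probability at least $1/16$.
\begin{enumerate}
\item[(a)] Known behavior policy and any $K\le\infty$: error $c\min\{H,H^2\sqrt d\,\Delta\}$ on
$\cC(\Delta,2)$. The instances also satisfy $\sqrt{SA}\,\disop(p_t,q_t)\le\Delta$ for all $t$.
\item[(b)] Unknown behavior policy and $K\ge H\Lambda d(S+A)$: error
$c\min\{H,H^2\sqrt{\kappa d(S+A)/(K\Lambda)}\}$ on $\cC(0,\kappa)$.
\item[(c)] Known behavior policy, $H\ge4\Lambda$ and $K\ge HS$: error
$c\Lambda^{-2}\min\{H,H^2\sqrt{\kappa S/K}\}$ on $\cC(0,\kappa)$.
\end{enumerate}
\end{thm}

An estimator can discard data. Hence, for $K$ below the thresholds, (b) and (c) give errors
$cH/\Lambda$ and $cH/\Lambda^2$. Moreover, $\cC(\Delta,\kappa)$ contains both $\cC(\Delta,2)$
and $\cC(0,\kappa)$. At confidence $\delta=1/20$, therefore, \eqref{eq:rate} is the minimax rate
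on $\cC(\Delta,\kappa)$ for every $K$, up to powers of $\Lambda$. For a known behavior policy
this conclusion requires $H\ge4\Lambda$. Part~(a) also shows that~\eqref{eq:old1} is sharp in
the worst case, which answers the optimality question of~\cite{xi} for that bound.

These statements are about classes of instances. On a fixed, fully covered instance with $K$
large enough, sharper instance-dependent bounds are available~\cite{yin,jedra}.

\subsection{Example: Sparse Random Behavior Policies}

Let $S=A=n$, and suppose that $\mu_1(s')$ and $P_t(s'|s,a)$ are always at least $1/(2n)$. For
each $(t,s)$, draw $m$ actions independently and uniformly, and let $\behavior_t(\cdot|s)$ be
their empirical distribution. A similar model with uniform transitions appears in~\cite{xi},
where the target is drawn at random in the same way as the behavior policy. Here the target is
any fixed policy. The following result is proved in Appendix~\ref{app:example}.

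\begin{corollary}\label{cor:example}
Let $\kappa=\max_tn^2\sum_{s,a}q_t(s,a)^2$. There is an absolute constant $C$ such that, with
probability at least $1-2\delta$, the estimator of Theorem~\ref{thm:finite} satisfies
\[
\big|\Jh-J^{\target}\big|\le CH^2\sqrt\kappa
\bigg(\sqrt{\frac dm+\frac{\ell}{nm}}+\sqrt{\frac{D+\ell}{K}}\bigg).
\]
\end{corollary}

For instance, let $\mu_1$ and the transitions be uniform, let $m<n/2$, and let the target be
uniform on a fixed half of the actions. The concentrability coefficient is infinite, but
$\kappa=2$. So for fixed $H$ and $\delta$, the error is small once $m\gg d$ and $K\gg D$. To
compare with~\eqref{eq:old2}, test $q_t-p_t$ against the all-ones vector and the sign vector of
that half. This shows that $n\opnorm{q_t-p_t}$ is at least one minus an average of $nm$
independent signs. Thus~\eqref{eq:old2} exceeds the trivial bound $H$ with high probability,
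whatever the value of $K$.

\section{Pessimistic Off-policy Improvement}

Let $\Pi$ be a finite class of policies, fixed in advance. The optimization guarantee
in~\cite[Theorem~3]{xi} requires every candidate to be close to the behavior policy and pays
for a common bound on their discrepancies. We remove this requirement by computing a confidence
interval for each candidate and applying the principle of pessimism~\cite{jin}.

For each $\pi\in\Pi$, run Algorithm~\ref{alg} with target $\pi$, with
$\ell=\log(4H|\Pi|/\delta)$ in~\eqref{eq:params}, and with the filter applied twice:
$\nu_t=\Fil_t(\Fil_t(\muh_t))$. Call the output $\Jh^\pi$, and set
$U^\pi=3\sum_tL_t\Gamma_t(\muh_t)$. Let $\widehat\pi$ maximize $\Jh^\pi-U^\pi$ over $\Pi$. The
proof of the next theorem is in Appendix~\ref{app:opt}.

\begin{thm}\label{thm:opt}
With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\[
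|\Jh^\pi-J^\pi|\le U^\pi\le12\sum_{t=1}^HL_t\,\dis_\epsilon(p_t,d_t^\pi)
\qquad\text{and}\qquad
J^{\widehat\pi}\ge J^\pi-24\sum_{t=1}^HL_t\,\dis_\epsilon(p_t,d^\pi_t).
\]
\end{thm}

Candidates that the data cannot evaluate affect the comparison with $\pi$ only through
$\log|\Pi|$.

\section{Conclusion}

Filtered balancing evaluates a policy under low-rank structure in polynomial time, without a
coverage assumption. Its error adapts to the best trade-off between extrapolation bias and
weight size. The resulting rate is minimax up to logarithmic factors when the behavior policy is
unknown, and also when it is known and the horizon is at least logarithmic. We have not
determined the exact logarithmic factors, or the rate for a known behavior policy at shorter
horizons. Efficient optimization over exponentially large policy classes also remains open.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

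We begin with two deterministic lemmas, valid for any $\rho_t$ and any $\lambda\ge0$.

\begin{lem}\label{lem:filter}
Let $\nu,\mu\in\R^S$ be nonnegative and let $\nu'=\Fil_t(\nu)$. Then $0\le\nu'\le\nu$, and
\begin{gather}
\Gamma_t(\nu')\le\Gamma_t(\nu)=\norm{\nu-\nu'}_1,\label{eq:f1}\\
\norm{\nu'-\mu}_1+\Gamma_t(\nu)\le\norm{\nu-\mu}_1+2\Gamma_t(\mu).\label{eq:f2}
\end{gather}
\end{lem}

\begin{proof}
Let $\mathcal E=\{M\in\cB:\norm{M}_{\rho_t}\le\lambda\}$. For $M\in\mathcal E$, put
$\tau_M(s)=|\sum_a\target_t(a|s)M(s,a)|\in[0,1]$. The set $\mathcal E$ is invariant under
changing the signs of rows. So~\eqref{eq:dual} gives
\[
\Gamma_t(x)=\max_{M\in\mathcal E}\ip{x,\tau_M}\qquad\text{for every }x\ge0 .
\]
In particular, $\Gamma_t$ is monotone on nonnegative vectors. Let $M$ be the matrix used
in~\eqref{eq:filter} and let $\tau=\tau_M$. Then
$\Gamma_t(\nu)=\ip{\nu\otimes\target_t,M}\le\ip{\nu,\tau}\le\Gamma_t(\nu)$, so
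$\ip{\nu,\tau}=\Gamma_t(\nu)$. Since $\nu'=(1-\tau)\circ\nu$, this proves~\eqref{eq:f1}. In each
coordinate we have $\nu'-\mu=(1-\tau)(\nu-\mu)-\tau\mu$, and therefore
\[
|\nu'-\mu|\le(1-\tau)|\nu-\mu|+\tau\mu\le|\nu-\mu|-\tau\nu+2\tau\mu .
\]
Sum over the states and use $\ip{\mu,\tau}\le\Gamma_t(\mu)$ to get~\eqref{eq:f2}.
\end{proof}

Call step $t$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
|\widehat R_t-\ip{\nu_t\otimes\target_t,r_t}|\le\Gamma_t(\nu_t)
\quad\text{and, when }t<H,\quad
\norm{\muh_{t+1}-P_t^*(\nu_t\otimes\target_t)}_1\le\Gamma_t(\nu_t).
\end{equation}

\begin{lem}\label{lem:recursion}
If every step is accurate, then
$|\Jh-J^{\target}|\le2\sum_tL_t\,\dis_\lambda(\rho_t,q_t)$.
\end{lem}

\begin{proof}
Let $b_0=0$ and $b_t=\norm{\nu_t-\mu_t}_1+\Gamma_t(\nu_t)$. We have $\mu_{t+1}=P_t^*q_t$ and
$\norm{\nu_t\otimes\target_t-q_t}_1=\norm{\nu_t-\mu_t}_1$, and $P_t^*$ does not increase the
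$\ell_1$ norm. So~\eqref{eq:accurate} and $\muh_1=\mu_1$ give, for all $t\in[H]$,
\begin{equation}\label{eq:bt}
|\widehat R_t-\ip{q_t,r_t}|\le b_t,\qquad\norm{\muh_t-\mu_t}_1\le b_{t-1}.
\end{equation}
Lemma~\ref{lem:filter} with $\nu=\muh_t$ and $\mu=\mu_t$ now yields
$b_t\le b_{t-1}+2\Gamma_t(\mu_t)$. Hence
$|\Jh-J^{\target}|\le\sum_tb_t\le2\sum_tL_t\Gamma_t(\mu_t)$. Finally,
$\Gamma_t(\mu_t)=\dis_\lambda(\rho_t,q_t)$.
\end{proof}

In the infinite-sample setting,
$\norm{\nu_t\otimes\target_t-w_t\circ p_t}_\cB=\Gamma_t(\nu_t)$. Taking positive parts does not
increase the $\ell_1$ distance to a nonnegative vector. So every step is accurate
by~\eqref{eq:test}, and Lemma~\ref{lem:recursion} proves the theorem.\qed

\medskip
If both programs are solved by feasible points within $\xi$ of optimal, then
$\Gamma_t(\nu')\le\Gamma_t(\nu)$ still holds, while \eqref{eq:f2} and~\eqref{eq:accurate} each
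lose $\xi$. The recursion for $b_t$ gains $2\xi$, and the final bound gains $H(H+1)\xi$.

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

The weights are controlled only in mean square, so we need a bound for truncated sums. Its proof
uses the martingale argument of Yurinskii~\cite{yurinskii}. Below, $\varsigma_k$ are independent
uniform signs.

\begin{lem}\label{lem:conc}
Let $(z_k,v_k)_{k\in[N]}$ be independent pairs, where $z_k$ is real and $v_k$ lies in the unit
ball of a finite-dimensional normed space. Suppose that $\sum_k\E z_k^2\le\sigma^2$, and that
$\E_\varsigma\norm{\sum_k\varsigma_kx_kv_k}\le T\norm{x}_2$ for all $x\in\R^N$ and all possible
values of the $v_k$. Let $\ell>0$ and $\bar z_k=z_k\ind\{|z_k|\le\sigma/\sqrt\ell\}$. Then each
of the following holds with probability at least $1-e^{-\ell}$:
\[
\Big\lVert\sum_k\bar z_kv_k-\sum_k\E[z_kv_k]\Big\rVert\le(2T+4\sqrt\ell)\,\sigma,
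\qquad\qquad\sum_k\bar z_k^2\le4\sigma^2 .
\]
\end{lem}

\begin{proof}
We may assume $\sigma>0$. Put $b=\sigma/\sqrt\ell$ and
$Y=\norm{\sum_k(\bar z_kv_k-\E[\bar z_kv_k])}$. Symmetrization gives $\E Y\le2T\sigma$. Given
the first $k-1$ pairs, the $k$th increment of the Doob martingale of $Y$ is a centered
$1$-Lipschitz function of $\bar z_kv_k$. It is thus at most $2b$ in absolute value, and its
conditional variance is at most $\E\bar z_k^2$. Freedman's inequality~\cite{freedman} bounds the
probability of $Y-\E Y\ge u$ by $\exp(-u^2/(2\sigma^2+4bu/3))$. This is at most $e^{-\ell}$ for
$u=\sigma\sqrt{2\ell}+4b\ell/3$. Truncation changes the mean of the sum by at most
$\sum_k\E z_k^2/b\le\sigma\sqrt\ell$. As $\sqrt2+4/3+1<4$, the first claim follows.

For the second, the variables $X_k=\bar z_k^2/b^2$ lie in $[0,1]$ and $\sum_k\E X_k\le\ell$.
Hence $\E\exp(\sum_kX_k)\le e^{(e-1)\ell}$, and $\sum_kX_k>4\ell$ has probability at most
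$e^{-\ell}$.
\end{proof}

We use three values of $T$. For real $v_k\in[0,1]$ we may take $T=1$. For basis vectors in
$(\R^S,\norm{\cdot}_1)$, the Cauchy--Schwarz inequality gives $T=\sqrt S$. For matrices
$e_se_a^\top$ with the norm $\norm{\cdot}_\cB$, we argue as in~\cite{srebro}. The last bound
in~\eqref{eq:norms} reduces the norm to a maximum of $2^{S+A}$ sub-Gaussian variables, each with
variance proxy $\norm{x}_2^2$. The expected maximum is at most
$\sqrt{2(S+A)\log2}\,\norm{x}_2$, so we may take $T=2.1\sqrt{d(S+A)}$.

The next two lemmas compare $\rho_t$ with $p_t$ in the unknown and known cases respectively.

\begin{lem}\label{lem:unknown}
Let $\rho$ be the empirical distribution of $N$ independent state-action pairs whose laws
average to $p$. Fix $q$, $\lambda\ge0$ and $\ell>0$. With probability at least $1-2e^{-\ell}$,
\[
\dis_\lambda(\rho,q)\le\dis_{\lambda'}(p,q),\qquad
\lambda'=2\lambda+\big(4.2\sqrt{d(S+A)}+4\sqrt\ell\big)/\sqrt N .
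\]
\end{lem}

\begin{proof}
Let $w$ attain $\dis_{\lambda'}(p,q)$, and put
$\bar w=w\circ\ind\{|w|\le\norm{w}_p\sqrt{N/\ell}\}$. Apply Lemma~\ref{lem:conc} with
$z_k=w(s_k,a_k)/N$, $v_k=e_{s_k}e_{a_k}^\top$ and $\sigma=\norm{w}_p/\sqrt N$. Its conclusions
read
\[
\norm{\bar w\circ\rho-w\circ p}_\cB\le(\lambda'-2\lambda)\norm{w}_p,
\qquad\norm{\bar w}_\rho\le2\norm{w}_p .
\]
Substitute $\bar w$ into the definition of $\dis_\lambda(\rho,q)$.
\end{proof}

\begin{lem}\label{lem:known}
Let $p=\mu\otimes\pi_t$ and $\rho=\muh\otimes\pi_t$, where $\muh$ is the empirical distribution
of $K$ independent draws from $\mu$. Fix $q$, $\lambda\ge0$ and $\ell>0$. With probability at
least $1-e^{-\ell}$,
\[
\dis_\lambda(\rho,q)\le\dis_{\lambda'}(p,q),\qquad
\lambda'=\sqrt2\,\lambda+\sqrt{8(S+\ell)/K}.
\]
\end{lem}

\begin{proof}
For a fixed set $V$ of states, $\muh(V)\le\mu(V)/2$ has probability at most $e^{-K\mu(V)/8}$ by
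Chernoff's bound. Take a union bound over the at most $2^S$ sets with $\mu(V)>8(S+\ell)/K$. With
probability at least $1-e^{-\ell}$, the set $U=\{s:\muh(s)\le\mu(s)/2\}$ then satisfies
$\mu(U)\le8(S+\ell)/K$.

Let $w$ attain $\dis_{\lambda'}(p,q)$. Put $w'(s,a)=w(s,a)\mu(s)/\muh(s)$ for $s\notin U$, and
$w'(s,a)=0$ for $s\in U$. Then $\norm{w'}_\rho^2\le2\norm{w}_p^2$. The matrices $w'\circ\rho$
and $w\circ p$ agree outside the rows in $U$. By the Cauchy--Schwarz inequality,
$\norm{w'\circ\rho-w\circ p}_1\le\sqrt{\mu(U)}\norm{w}_p$. Substitute $w'$ into the definition
of $\dis_\lambda(\rho,q)$ and use~\eqref{eq:norms}.
\end{proof}

We now prove the theorem. Fix $t$. Condition on all states up to time $t$ and all actions up to
time $t-1$. In the unknown case, condition on the actions at time $t$ as well. Then $\rho_t$,
$\nu_t$ and $w_t$ are determined, and the trajectories remain independent. In both cases, the
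conditional laws of the pairs $(s_t^k,a_t^k)$ average to $\rho_t$.

Apply Lemma~\ref{lem:conc} conditionally, with $z_k=w_t(s_t^k,a_t^k)/K$ and
$\sigma=\norm{w_t}_{\rho_t}/\sqrt K$. Take first $v_k=r_t^k$ and then, if $t<H$,
$v_k=e_{s_{t+1}^k}$. With probability at least $1-2e^{-\ell}$, both
\[
\big|\widehat R_t-\ip{w_t\circ\rho_t,r_t}\big|
\qquad\text{and}\qquad
\Big\lVert\frac1K\sum_k\bar w_t(s_t^k,a_t^k)e_{s_{t+1}^k}-P_t^*(w_t\circ\rho_t)\Big\rVert_1
\]
are at most $\lambda\norm{w_t}_{\rho_t}$. By~\eqref{eq:test}, replacing $w_t\circ\rho_t$ with
$\nu_t\otimes\target_t$ adds at most $\norm{\nu_t\otimes\target_t-w_t\circ\rho_t}_\cB$. By the
choice of $w_t$, these two contributions sum to $\Gamma_t(\nu_t)$. Taking the positive part can
only help, so step $t$ is accurate.

Next apply Lemma~\ref{lem:unknown} with $N=K$, or Lemma~\ref{lem:known}, to the fixed matrix
$q_t$. With $\lambda$ as in~\eqref{eq:params}, the respective values of $\lambda'$ are at most
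\[
\frac{8.2\sqrt{d(S+A)}+12\sqrt\ell}{\sqrt K}
\qquad\text{and}\qquad
(\sqrt{40}+\sqrt8)\sqrt{\frac{S+\ell}{K}} .
\]
Each is at most the corresponding $\epsilon$. Since $\dis_\epsilon$ is nondecreasing in
$\epsilon$, we get $\dis_\lambda(\rho_t,q_t)\le\dis_\epsilon(p_t,q_t)$ with probability at least
$1-2e^{-\ell}$. The total failure probability over all steps is at most $4He^{-\ell}=\delta$,
and Lemma~\ref{lem:recursion} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Reduction to two priors.}
In each construction, all instances share the inputs that the learner is given besides the data.
We exhibit two priors, with expectations $\E_0$ and $\E_1$, such that
\begin{itemize}
\item the target value $J$ always lies in one interval of length $G$, and $\E_1J-\E_0J\ge G/2$;
\item the two marginal laws of the data are within $1/4$ in total variation.
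\end{itemize}
Project the estimator onto the interval, which does not increase its error. Then
$\E_1\Jh-\E_0\Jh\le G/4$, so $\E_1|\Jh-J|+\E_0|\Jh-J|\ge G/4$. Some instance thus has expected
error at least $G/8$. As the error is at most $G$, it is at least $G/16$ with probability at
least $1/16$.

\paragraph{Common structure.}
There are two absorbing states $\oplus,\ominus$ and $n$ \emph{base} states. The reward is
$\ind\{s=\oplus\}$, which has rank one. The initial distribution puts mass $1/4$ on each
absorbing state and $1/(2n)$ on each base state. A default action $0$ leads from a base state to
a uniformly random base state. Both policies always take it at absorbing states, and take it
with probability at least $1-1/(8H)$ at base states. Unused actions act like action $0$, and
unused states lead to $\ominus$.

In all three constructions the mass on the base states stays uniform. Since
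$(1-1/(8H))^H\ge7/8$, under either policy and at every step each base state $s$, and each pair
$(s,0)$ with $s$ a base state, has mass in $[7/(16n),1/(2n)]$. Each absorbing state has mass in
$[1/4,5/16]$. Call $(s,0)$ \emph{ordinary} if $s$ is a base or absorbing state. On ordinary
pairs $q_t/p_t\le5/4$, and so
\begin{equation}\label{eq:ordinary}
\sum_{(s,a)\text{ ordinary}}q_t(s,a)^2/p_t(s,a)\le5/4 .
\end{equation}
The Assumption holds whenever the actions, or the states, fall into at most $d'$ classes with
identical transitions: use the class indicators as the factors $v_{t,i}(a)$, or $u_{t,i}(s)$.

\paragraph{Part (a).}
We may assume $\Delta>0$. Let $h$ be the largest power of two with $2h+1\le d'$, so that
$h\ge d/12$. Let $W$ be an $h\times h$ Hadamard matrix. Use $n=h\lfloor(S-2)/h\rfloor\ge S/3$
base states and $m=2h\lfloor(A-1)/(2h)\rfloor\ge A/3$ \emph{special} actions. Obtain
$\Sigma\in\{\pm1\}^{n\times m}$ from $[W,-W]$ by expanding each entry into a constant
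$(n/h)\times(m/(2h))$ block. Each row of $\Sigma$ sums to zero, and
$\opnorm{\Sigma}=\sqrt{nm/h}$.

Let $\eta=\min\{1/(8H),\sqrt d\,\Delta/11\}$. At a base state $s$, each policy takes a special
action with probability $\eta$. The target chooses it uniformly among those with
$\Sigma(s,a)=1$, and the behavior policy among those with $\Sigma(s,a)=-1$. In instance $0$, all
these pairs lead to $\ominus$. In instance $1$, the pairs with $\Sigma(s,a)=1$ lead to $\oplus$
instead. There are $2h+1\le d'$ classes of actions. The two instances agree on all pairs that
the behavior policy visits, so their data have the same law, even for $K=\infty$.

Let $B_t\in[7/16,1/2]$ be the total mass of the base states, which is the same under both
policies. Take $w=q_t/p_t$ on ordinary pairs and $w=1$ elsewhere. Then $w\circ p_t$ is a
probability distribution, and $\norm{w}_{p_t}^2\le5/4+\eta\le2$. The matrix $q_t-w\circ p_t$
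equals $2\eta B_t\Sigma/(nm)$, padded with zeros. Hence
\[
\sqrt{SA}\,\opnorm{q_t-w\circ p_t}\le\eta\sqrt{\frac{SA}{nmh}}\le\eta\sqrt{108/d}\le\Delta .
\]
The values of the two instances differ by
\begin{equation}\label{eq:gap}
G=\sum_{t=1}^H\eta B_t(H-t)\ge\eta H^2/10 .
\end{equation}
Point masses on the two instances serve as the priors, and (a) follows.

\paragraph{Priors for parts (b) and (c).}
We use the following form of Chebyshev moment matching.

\begin{lem}\label{lem:prior}
There are two laws of $(x,y)\in[1/(4\Lambda^2),1]\times\{0,1\}$ with the same $x$-marginal such
that $\E_1y-\E_0y\ge1/2$ and $\E_1[f(x)\phi(y)]=\E_0[f(x)\phi(y)]$ for every function $\phi$ and
every polynomial $f$ of degree at most $\Lambda$ with $f(0)=0$.
\end{lem}

\begin{proof}
Let $\alpha=1/(4\Lambda^2)$ and $\psi(x)=T_\Lambda\big((1+\alpha-2x)/(1-\alpha)\big)$, where
$T_\Lambda$ is the Chebyshev polynomial. There are points $\alpha=x_0<\dots<x_\Lambda=1$ with
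$\psi(x_i)=(-1)^i$. For $\deg f\le\Lambda$, Lagrange interpolation gives
$f(0)=\sum_il_if(x_i)$, where $l_i=\prod_{j\ne i}x_j/(x_j-x_i)$ has sign $(-1)^i$. Taking
$f=\psi$,
\[
\sum_i|l_i|=\psi(0)=\cosh\big(2\Lambda\operatorname{artanh}\sqrt\alpha\big)\le\cosh(1.1)\le2 .
\]
Let $x=x_i$ with probability $|l_i|/\psi(0)$. Set $y=\ind\{l_i>0\}$ under law $1$ and
$y=\ind\{l_i<0\}$ under law $0$. For $\deg f\le\Lambda$,
\[
\E_1[f(x)\phi(y)]-\E_0[f(x)\phi(y)]=(\phi(1)-\phi(0))f(0)/\psi(0),
\]
which gives both claims.
\end{proof}

In (b) and (c), an instance is specified by a pair $(x_\iota,y_\iota)$ for each $\iota$ in a
finite set of \emph{cells}. The two priors draw these pairs independently from the two laws of
Lemma~\ref{lem:prior}. The parameter $x_\iota$ enters only through \emph{probes} of $\iota$,
which are coin flips with success probability $x_\iota$. The parameter $y_\iota$ enters only
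through one transition, the \emph{exit} of $\iota$, which leads to $\oplus$ if $y_\iota=1$ and
to $\ominus$ otherwise. The target never causes a probe. Its value is therefore
$J_0+\sum_\iota g_\iota y_\iota$ with fixed $J_0$ and fixed $g_\iota\ge0$. The first requirement
of the reduction thus holds with $G=\sum_\iota g_\iota$.

For the second requirement, augment the data with the cell and the outcome of every probe. This
can only increase total variation. The probability of an augmented dataset is a factor free of
the parameters, multiplied by
\[
\prod_\iota x_\iota^{n_\iota^+}(1-x_\iota)^{n_\iota^-}\phi_\iota(y_\iota).
\]
Here $n_\iota^+$ and $n_\iota^-$ count the successful and failed probes of $\iota$, and
$\phi_\iota$ indicates agreement with its observed exits. Call the dataset \emph{regular} if
every cell has at most $\Lambda$ probes, and every cell with an observed exit has a successful
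probe. A regular dataset has the same probability under both priors. Indeed, if $n_\iota^+\ge1$,
the moment identity in Lemma~\ref{lem:prior} applies to the factor of $\iota$. If $n_\iota^+=0$,
then $\phi_\iota\equiv1$ and the $x$-marginals agree. It therefore suffices to show that
irregular datasets have probability at most $1/4$.

We will use that a binomial variable with mean at most $\Lambda/8$ reaches $\Lambda$ with
probability at most $(e/8)^\Lambda\le2^{-\Lambda}$. Each construction has a parameter
$\zeta\le1/(8H)$, and we set
\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac1{8H},\frac{\sqrt{\kappa\zeta}}{4\Lambda}\Big\}.
\end{equation}

\paragraph{Part (b).}
Use $n$ base states and $m$ special actions, where $(n,m)=(S-2,d'-1)$ if $S\ge A$ and
$(n,m)=(d'-2,A-1)$ otherwise. There are then $d'$ classes of actions, or $d'$ classes of states,
respectively. The number $N=nm$ satisfies $d(S+A)/27\le N\le d(S+A)$. Put $\zeta=N\Lambda/(8K)$,
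which is at most $1/(8H)$.

The cells are the triples $(t,s,a)$ with $s$ a base state and $a$ special. The exit of such a
cell is the transition from $(s,a)$ at time $t$. At a base state, the target takes a uniformly
random special action with probability $\eta$, and otherwise action $0$. The behavior policy,
with probability $\zeta$, picks a uniformly random special action, probes its cell, and takes
the action if the probe succeeds. In all other cases it takes action $0$.

The number of probes of a cell is binomial with mean at most $K\zeta/N=\Lambda/8$, and every
observed exit follows a successful probe. So irregular datasets have probability at most
$HN2^{-\Lambda}\le1/8$.

On each of the $N$ special pairs, $q_t\le\eta/(2N)$ and
$p_t\ge\frac7{16}\cdot\frac{\zeta}{4\Lambda^2N}$. With~\eqref{eq:ordinary} and~\eqref{eq:eta},
\[
\norm{q_t/p_t}_{p_t}^2\le\frac54+\frac{16\Lambda^2\eta^2}{7\zeta}
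\le\frac54+\frac\kappa7\le\kappa .
\]
Every instance thus lies in $\cC(0,\kappa)$. The bound~\eqref{eq:gap} holds here too.
Substituting~\eqref{eq:eta} and the value of $\zeta$ gives (b).

\paragraph{Part (c).}
Use one base state $o$, a set of $N=S-3\ge S/2$ \emph{waiting} states, and the actions $0$ and
$1$. There are two classes of actions. Put $\zeta=N/(8K)\le1/(8H)$. Split the horizon into
consecutive epochs with steps $j=0,\dots,\Lambda$, the last epoch possibly incomplete. A cell
consists of an epoch and a waiting state. The remaining transitions are as follows.
\begin{itemize}
\item At $o$, action $1$ leads to a uniformly random waiting state if $j=0$. If
$1\le j<\Lambda$, it picks a uniformly random waiting state and probes its cell, moving there on
success and staying at $o$ on failure. If $j=\Lambda$, it stays at $o$.
\item At a waiting state, action $0$ leads to $\ominus$. Action $1$ keeps the state if
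$j<\Lambda$, and is the exit of the cell if $j=\Lambda$.
\end{itemize}
The waiting states are thus empty at the start of each epoch. The behavior policy takes action
$1$ with probability $\zeta$ at $o$ and with probability $1/2$ at waiting states. It is the same
in all instances. The target takes action $1$ at $o$ with probability $\eta$ if $j=0$ and never
otherwise. At waiting states it always takes action $1$.

The number of probes of a cell is stochastically dominated by a binomial variable with
$K\Lambda$ trials and success probability $\zeta/N$, whose mean is $\Lambda/8$. To reach an exit
without a successful probe, a trajectory must leave $o$ at $j=0$ and then take action $1$
another $\Lambda$ times. This has probability at most $\zeta2^{-\Lambda}$ per trajectory and
epoch. So irregular datasets have probability at most $(HN+HK\zeta)2^{-\Lambda}\le1/4$.

For $j\ge1$, the non-ordinary pairs visited by the target are the $N$ pairs $(s,1)$ with $s$
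waiting. On each, $q_t\le\eta/(2N)$. Counting only arrivals from $o$ at the previous step,
$p_t\ge\frac12\cdot\frac7{16}\cdot\frac{\zeta}{4\Lambda^2N}$. These pairs contribute at most
$32\Lambda^2\eta^2/(7\zeta)\le2\kappa/7$ to $\norm{q_t/p_t}^2_{p_t}$. For $j=0$, the only
non-ordinary pair visited is $(o,1)$, which contributes at most $4\eta^2/(7\zeta)\le2\kappa/7$.
Since $5/4+2\kappa/7\le\kappa$, every instance lies in $\cC(0,\kappa)$.

As $H\ge4\Lambda$, at least $H/(8\Lambda)$ epochs end by time $H/2$. In each of them, the target
sends mass at least $7\eta/16$ through the exits, with at least $H/2$ steps remaining. Hence
$G\ge7\eta H^2/(256\Lambda)$. Substituting~\eqref{eq:eta} and the value of $\zeta$ gives (c).\qed

\subsection{Proof of Corollary~\ref{cor:example}}\label{app:example}

Let $p_t'(s,a)=\behavior_t(a|s)/n$. Every state has probability at least $1/(2n)$, so
$p_t\ge p_t'/2$. By~\eqref{eq:dual},
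$\dis_\epsilon(p_t,q_t)\le\dis_{\sqrt2\epsilon}(p_t',q_t)$. Now $p_t'$ is the empirical
distribution of $nm$ independent pairs whose laws average to the uniform distribution $u$, and
$q_t$ does not depend on these pairs. By Lemma~\ref{lem:unknown}, with probability at least
$1-2He^{-\ell}\ge1-\delta$, for all $t$,
\[
\dis_{\sqrt2\epsilon}(p'_t,q_t)\le\dis_{\lambda'}(u,q_t)\le\lambda'\norm{q_t/u}_u
\le\lambda'\sqrt\kappa,\qquad
\lambda'=2\sqrt2\,\epsilon+\frac{4.2\sqrt{2dn}+4\sqrt\ell}{\sqrt{nm}} .
\]
Apply Theorem~\ref{thm:finite} conditionally on the behavior policy.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

The probabilistic argument of Appendix~\ref{app:finite} uses only that $\nu_t$ is nonnegative
and determined by the conditioning. It therefore applies with the filter used twice. By a union
bound, with probability at least $1-\delta$, for every $\pi\in\Pi$ all steps are accurate and
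$\dis_\lambda(\rho_t,d_t^\pi)\le\dis_\epsilon(p_t,d_t^\pi)$ for all $t$.

Work on this event, and fix $\pi$ as the target. Define $b_t$ as in Lemma~\ref{lem:recursion},
so that~\eqref{eq:bt} holds. Put $\widehat\gamma_t=\Gamma_t(\muh_t)$,
$\gamma_t=\Gamma_t(\mu_t)$ and $\nu_t'=\Fil_t(\muh_t)$. By~\eqref{eq:f1},
$\norm{\nu_t-\muh_t}_1\le2\widehat\gamma_t$ and $\Gamma_t(\nu_t)\le\widehat\gamma_t$. Thus
$b_t\le b_{t-1}+3\widehat\gamma_t$, and $|\Jh^\pi-J^\pi|\le\sum_tb_t\le U^\pi$.

Applying Lemma~\ref{lem:filter} first to $\nu_t'$ and then to $\muh_t$ gives
\[
b_t\le\norm{\nu_t'-\mu_t}_1+2\gamma_t\le b_{t-1}-\widehat\gamma_t+4\gamma_t .
\]
Since $b_t\ge0=b_0$, we get $\sum_{i\le t}\widehat\gamma_i\le4\sum_{i\le t}\gamma_i$ for every
$t$. Summing over $t$ yields $U^\pi\le12\sum_tL_t\gamma_t$, which proves the first claim.
Finally,
\[
J^{\widehat\pi}\ge\Jh^{\widehat\pi}-U^{\widehat\pi}\ge\Jh^\pi-U^\pi\ge J^\pi-2U^\pi ,
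\]
which proves the second.\qed

\end{document}
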